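\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,mathrsfs,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{discussion}{Discussion}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}

\title{Bandits with Graph Feedback When Some Arms Lie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a bandit problem with feedback graph $G=(V,E)$, pulling an arm produces reports on the losses of its out-neighbors. Chen, Huang, Li and Zhang bounded the regret on weakly observable graphs in terms of the fractional weak domination number $\delta^*$, taking every report to be true. We ask what replaces $\delta^*$ when up to $f$ unknown arms may lie about the other arms throughout the game. We determine the min-max regret against adversarial losses, up to logarithmic factors, for every graph, every $f\ge1$ and every horizon $T\ge|V|^3$. Let $d$ be the least in-degree of an arm without a self-loop. The regret is linear if $d\le2f$. If $d>2f$, it is $\tilde\Theta((\delta^*_f+\mu)^{1/3}T^{2/3})$. Here $\delta^*_f$ is the least weight of a fractional weakly dominating set that survives the removal of any $f$ arms, and $\mu=\min\{d,d^2/(d-2f)^2\}$ is the cost of one majority vote. Thus it must be possible to outvote the liars at every loopless arm, but the player pays for only one vote. If every arm has a self-loop, the regret is $\tilde\Theta(\sqrt{\alpha_fT})$, where $\alpha_f$ is the size of the largest set of arms in which each is observed by at most $f$ others.
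\end{abstract}
\maketitle

\section{Introduction}

In an adversarial bandit problem, a player pulls one of $n$ arms in each of $T$ rounds and tries to lose little more than the best arm. Mannor and Shamir~\cite{MS11} described the player's information by a directed graph: pulling $v$ reveals the loss of every out-neighbor of $v$. Alon, Cesa-Bianchi, Dekel and Koren~\cite{ACDK15} showed that the min-max regret then grows like $T^{1/2}$, $T^{2/3}$ or $T$. For the middle class, the weakly observable graphs, Chen, Huang, Li and Zhang~\cite{CHLZ21} proved the bound $O((\delta^*\log n)^{1/3}T^{2/3})$. Their parameter $\delta^*$ is the value of a linear program that spreads exploration over the observers of the arms without self-loops.

Everything the player knows about such an arm comes from other arms, and pulling the arm itself does not check it. The linear program treats these sources as interchangeable. It values a solution resting on one observer exactly as it values a solution of the same weight spread over a thousand. If the observers are sensors or people, the first solution is clearly more fragile. This suggests a question.
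\begin{quote}
\emph{Suppose that up to $f$ unknown arms give arbitrary reports about the other arms. Which graphs remain learnable, and which parameter replaces $\delta^*$?}
\end{quote}

We write $R_f(G,T)$ for the min-max regret of this game. The liars are chosen before play starts and may lie in every round. A self-loop is always truthful, since it stands for the player's own experience of a loss.

Let $U$ be the set of arms without self-loops, and let $d$ be the least in-degree of an arm in $U$. The answer uses three parameters.
\begin{itemize}
\item $\delta^*_f$ is the least total weight that can be put on the arms so that, after any $f$ arms are removed, the in-neighbors of each $j\in U$ still have weight at least $1$. In particular, $\delta^*_0=\delta^*$.
\item $\mu=\min\{d,\,d^2/(d-2f)^2\}$, defined when $d>2f$. Up to a constant, this is the number of voters one must poll to find the winner of a vote of $d-f$ against $f$.
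\item $\alpha_f$ is the largest size of a set $S$ in which each $j\in S$ has at most $f$ in-neighbors in $S\setminus\{j\}$. In particular, $\alpha_0$ is the independence number.
\end{itemize}
Throughout, $1\le f<n$ and $\lambda=\lceil\ln(4nT)\rceil$. Implied constants are absolute, and a tilde hides fixed powers of $\lambda$.

\begin{theorem}\label{thm:main}
For every directed graph $G$ and every $T\ge n^3$,
\[
R_f(G,T)=\begin{cases}
\tilde\Theta\big(\sqrt{\alpha_fT}\big)&\text{if }U=\varnothing,\\
\tilde\Theta\big((\delta^*_f+\mu)^{1/3}T^{2/3}\big)&\text{if }U\ne\varnothing\text{ and }d>2f,\\
\Theta(T)&\text{if }U\ne\varnothing\text{ and }d\le2f.
\end{cases}
\]
\end{theorem}

The threshold $2f$ is familiar from error correction. The rate above the threshold is less expected. To correct $f$ errors at every arm, the exploration would have to survive $2f$ removals, which leads to $\delta^*_{2f}$. That parameter can exceed $\delta^*_f+\mu$ by a factor $\Omega(n)$, already for $f=1$. Our main algorithmic result is that $f$ removals suffice, and that the cost of voting is added to the cost of domination instead of multiplying it.

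\begin{theorem}\label{thm:upper}
If $U\ne\varnothing$ and $d>2f$, then for every $T$,
\[
R_f(G,T)=O\Big(\lambda^{5/3}(\delta^*_f+\mu)^{1/3}T^{2/3}+\lambda\sqrt{(n-|U|)T}\Big).
\]
\end{theorem}

The difficulty is that the player hears from one arm per round and the losses change arbitrarily. Two reports on the same loss are therefore never seen together, and an old report cannot be checked later. Our algorithm believes the most favorable reports and audits only the arms it is playing. The audit rests on a combinatorial fact (Lemma~\ref{lem:selectors}): any $n$ subsets of $[n]$, each of size more than $b$, have a family of $n^{O(\log n)}$ transversals such that every set of size $b$ misses one of them. The size of the family does not depend on $b$.

In the other direction, both terms are necessary.

\begin{theorem}\label{thm:lower}
If $U\ne\varnothing$ and $d>2f$, then for every $T$,
\[
R_f(G,T)=\Omega\Big(\min\Big\{T,\ \Big(\frac{\delta^*_f}{\log n}+\mu\Big)^{1/3}T^{2/3}\Big\}\Big).
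\]
If $U\ne\varnothing$ and $d\le2f$, then $R_f(G,T)\ge T/4$.
\end{theorem}

For graphs without self-loops, these two theorems match up to logarithms at every horizon. Graphs with all self-loops need a different argument.

\begin{theorem}\label{thm:loops}
If $U=\varnothing$, then $R_f(G,T)=O(\lambda^{3/2}\sqrt{\alpha_fT})$ for every $T$, and $R_f(G,T)=\Omega(\sqrt{\alpha_fT})$ for $T\ge\alpha_f^3$.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper}--\ref{thm:loops}, because all three parameters are at most $n$ and $\sqrt{nT}\le T^{2/3}$ for $T\ge n^3$.

\subsection*{Comparison with previous results}

Table~\ref{tab} sets our rates beside the known rates for truthful feedback. The special families are treated in Section~\ref{sec:instances}.

\begin{table}[ht]
\caption{Min-max regret for large $T$ and $n\ge4$, up to logarithmic factors. Entries containing $\mu$ assume $d>2f$.}\label{tab}
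\begin{tabular}{lcc}
\toprule
Graph & No liars \cite{ACDK15,CHLZ21} & Up to $f\ge1$ liars\\
\midrule
Weakly observable & $(\delta^*)^{1/3}T^{2/3}$ & $(\delta^*_f+\mu)^{1/3}T^{2/3}$\\
All self-loops & $\sqrt{\alpha_0T}$ & $\sqrt{\alpha_fT}$\\
Full feedback & $\sqrt T$ & $\sqrt{fT}$\\
Loopless clique & $\sqrt T$ & $\mu^{1/3}T^{2/3}$\\
Complete bipartite & $T^{2/3}$ & $\mu^{1/3}T^{2/3}$\\
Loopless undirected tree or cycle & $(\delta^*)^{1/3}T^{2/3}$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

\begin{discussion}
The upper and lower bounds in Theorem~\ref{thm:main} differ by a factor $O(\lambda^2)$. The results concern regret only. The algorithm for Theorem~\ref{thm:upper} is explicit but does not run in polynomial time, and the one for Theorem~\ref{thm:loops} comes from the minimax theorem.
\end{discussion}

\subsection*{Related Work}

The bounds of~\cite{ACDK15,CHLZ21} have been sharpened for structured graphs~\cite{HZ22,CHZ24} and for short horizons~\cite{KC23}, and faster algorithms are known~\cite{LY26}. These works assume truthful feedback. Noisy side observations are studied in~\cite{WGS15,KNV16}, where the noise has mean zero and the quality of each edge is given to the player. Work on corrupted bandits~\cite{LMP18,YHT20}, including the graph setting~\cite{LWZ21,ITH22}, bounds the regret in terms of the total amount of corruption. One persistent liar can make that amount linear in $T$, and those bounds are then trivial. We know of no earlier bound for the game considered here.

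The closest models are collaborative bandits with dishonest agents~\cite{AK08,VSS21}. There a player can test a recommendation by trying it, which is impossible for an arm in $U$. We borrow from that work the ideas of treating sources as recommenders and of blocking those who mislead. Producing a short list and then verifying it is the pattern of semi-verified learning~\cite{CSV17}. In distributed computing, random committees go back to~\cite{Bra87}, and running $f+1$ replicas until they disagree appears in~\cite{WSV11}. The proof of Lemma~\ref{lem:selectors} is inspired by Yannakakis's protocol for cliques and stable sets~\cite{Yan91}. The lower bound involving $\mu$ is a form of the noisy query lower bound for gap majority; see~\cite{BB20}. Theorem~\ref{thm:loops} uses the information-theoretic analysis of Thompson sampling~\cite{RV16,TDD17}, transferred to adversarial losses as in~\cite{BDKP15}.

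Section~\ref{sec:pre} fixes the model and collects standard tools. Sections~\ref{sec:alg} and~\ref{sec:analysis} give the algorithm and prove Theorem~\ref{thm:upper}. Section~\ref{sec:lb} proves the lower bounds, using a meta lower bound whose proof is in Section~\ref{sec:meta}. Section~\ref{sec:loops} treats graphs with all self-loops, and Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:pre}

For a vector $x$ and a set $S$ of coordinates, we write $x(S)=\sum_{v\in S}x_v$.

\subsection{Graphs}

Let $G=(V,E)$ be a directed graph on $n\ge2$ vertices, with in- and out-neighborhoods $\Nin(v)$ and $\Nout(v)$. Thus $U=\{j:j\notin\Nin(j)\}$ and $d=\min_{j\in U}|\Nin(j)|$. In the next two programs, $(j,B)$ ranges over $j\in U$ and $B\subseteq V\setminus\{j\}$ with $|B|\le f$. The number $\delta^*_f$ is the value of
\[
\text{minimize } x(V)\quad\text{subject to}\quad x(\Nin(j)\setminus B)\ge1\ \ \forall(j,B),\qquad x\ge0.\tag{$\mathscr P_f$}
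\]
If $U\neq\varnothing$ and $d>f$, then $1\le\delta^*_f\le n$. By duality, $\delta^*_f$ is then also the value of
\[
\text{maximize }\sum_{(j,B)}y_{j,B}\quad\text{subject to}\sum_{(j,B):\,v\in\Nin(j)\setminus B}y_{j,B}\le1\ \ \forall v\in V,\qquad y\ge0.\tag{$\mathscr D_f$}
\]

\subsection{Bandits}

An \emph{instance} consists of a set $F\subseteq V$ of at most $f$ \emph{liars}, losses $\ell_t\in[0,1]^V$, and reports $r_t\in[0,1]^E$ for $t\le T$. It must satisfy
\[
r_t(v,j)=\ell_t(j)\qquad\text{whenever }v\notin F\text{ or }v=j.
\]
Arms outside $F$ are \emph{honest}. The player knows $G$, $f$ and $T$. In round $t$ it pulls an arm $A_t$, incurs $\ell_t(A_t)$, and sees only $r_t(A_t,j)$ for $j\in\Nout(A_t)$. Its regret is
\[
\E\sum_t\ell_t(A_t)-\min_{j\in V}\sum_t\ell_t(j).
\]
We define $R_f(G,T)$ as the infimum over algorithms of the supremum of the regret over instances. By averaging, a lower bound for a random instance is a lower bound on $R_f(G,T)$.

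\subsection{Exponential Weights and Concentration}

We use exponential weights over $N$ experts, some of which may be deleted between rounds. On the remaining experts, $p_t(e)$ is proportional to $\exp(-\eta\sum_{s<t}\hat c_s(e))$, and on the deleted ones it is $0$. Let $\E_t$ denote expectation given the past, including $p_t$ and a cost vector $c_t\in[0,1]^N$.

\begin{lemma}\label{lem:hedge}
Suppose that $\hat c_t\ge0$, that $\E_t\hat c_t(e)=c_t(e)$ for each remaining $e$, and that $\E_t\sum_ep_t(e)\hat c_t(e)^2\le K$. Take $\eta=\sqrt{2\ln N/(KT)}$. Then for each fixed expert $e^*$,
\[
\E\sum_t\big(\langle p_t,c_t\rangle-c_t(e^*)\big)\le\sqrt{2KT\ln N}+T\,\Prob[e^*\text{ is deleted}].
\]
\end{lemma}
\begin{proof}
An update multiplies the total weight by at most $\exp(-\eta\langle p_t,\hat c_t\rangle+\frac{\eta^2}2\langle p_t,\hat c_t^2\rangle)$, and a deletion only lowers it. Let $\tau$ be the last round that begins with $e^*$ present. Comparing the total weight with the weight of $e^*$ gives
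\[
\sum_{t\le\tau}\big(\langle p_t,\hat c_t\rangle-\hat c_t(e^*)\big)\le\frac{\ln N}\eta+\frac\eta2\sum_{t\le\tau}\langle p_t,\hat c_t^2\rangle.
\]
The event $t\le\tau$ is determined before round $t$, so we may take conditional expectations term by term. Each round after $\tau$ contributes at most $1$.
\end{proof}

Let $X$ be binomial and $0<\theta\le1$. The Chernoff bounds give $\Prob[X\ge(1+\theta)a]\le e^{-\theta^2a/3}$ if $\E X\le a$, and $\Prob[X\le(1-\theta)a]\le e^{-\theta^2a/2}$ if $\E X\ge a$.

Freedman's inequality~\cite{Fre75} concerns a martingale that starts at $0$, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$. It says that the martingale reaches $a$ with probability at most $\exp(-a^2/(2v+2ab))$. Hence, if $X_t\in[0,b]$ are adapted, $\E_tX_t\le1$ and $bz\le T$, then
\begin{equation}\label{eq:freedman}
\Prob\Big[\max_{t\le T}\Big|\sum_{s\le t}(X_s-\E_sX_s)\Big|>3\sqrt{bzT}\Big]\le2e^{-z}.
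\end{equation}

\subsection{Information Theory}

We use the chain rules for Kullback--Leibler divergence and mutual information, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For discrete random variables $X,Y$ and functions $\phi_x$ with values in $[0,1]$, Pinsker's inequality implies
\begin{equation}\label{eq:pinsker}
\sum_x\Prob[X=x]\big(\E[\phi_x(Y)\mid X=x]-\E\phi_x(Y)\big)^2\le I(X;Y).
\end{equation}

\section{The Algorithm}\label{sec:alg}

In this section and the next, $U\ne\varnothing$ and $d>2f$.

\subsection{Scouts, Witnesses and Juries}

The algorithm uses observers in three roles, and one arm may have several.
\begin{itemize}
\item \emph{Scouts} nominate arms. They are few, so each can be pulled often, but most of them may be liars.
\item \emph{Witnesses} quote the losses of the nominees. They may be numerous, but only $O(\lambda)$ of them are liars.
\item \emph{Juries} check the witnesses. They have honest majorities, and they are consulted only about the arms being played.
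\end{itemize}
The roles are assigned at random before the game.

\begin{lemma}\label{lem:panels}
Let $m=\lceil\lambda\delta^*_f\rceil$ and $h=6\lambda$. There is an integer $k\le81\lambda\mu$ and a random choice of a set $D\subseteq V$ of scouts, and of witness lists $W(j)\subseteq\Nin(j)$ and juries $J(j)\subseteq\Nin(j)$ for $j\in U$, with the following property. For every $F$ with $|F|\le f$, with probability at least $1-1/T$:
\begin{enumerate}
\item $|D|\le m$, and every $j\in U$ has an honest in-neighbor in $D$;
\item every $W(j)$ has at most $h+1$ members, at least one of them honest, and $\bigcup_jW(j)$ contains at most $h$ liars;
\item every $J(j)$ has $2k+1$ members, and $\bigcup_jJ(j)$ contains at most $k$ liars.
\end{enumerate}
\end{lemma}

The juries must estimate a sum of losses over many arms, and these arms have different juries. A separate vote for each arm would let the liars add a small bias to every term. We therefore decode the whole sum at once. A \emph{selector} is a map $\sigma$ on $U$ with $\sigma(j)\in J(j)$. It \emph{avoids} a set $B$ if its image is disjoint from $B$. Each selector gives one estimate of the sum, and the next lemma keeps the number of estimates small enough for a union bound.

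\begin{lemma}\label{lem:selectors}
Let $b\ge0$ be an integer, and let $J(j)\subseteq V$, $j\in U$, be sets of size more than $b$. There is a family $\Sigma$ of selectors with $\ln|\Sigma|=O(\log^2n)$ such that every set of at most $b$ arms is avoided by some $\sigma\in\Sigma$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:analysis}.

\subsection{The Algorithm for Graph Feedback with Liars}

Draw the sets of Lemma~\ref{lem:panels}, and discard the scouts with no out-neighbor in $U$. If no scout remains, some witness list is empty, or some jury is too small, play arbitrarily. Otherwise take $\Sigma$ from Lemma~\ref{lem:selectors} with $b=2k$, and set
\[
\gamma=\Big(\frac{\lambda^5(\delta^*_f+\mu)}T\Big)^{1/3},\qquad b_1=\frac{m(h+1)}\gamma,\qquad b_2=\frac{2k+1}\gamma,
\]
\[
\beta=3\sqrt{T\big(b_1\lambda+b_2(\lambda+\ln|\Sigma|)\big)}.
\]
These choices give
\begin{equation}\label{eq:sizes}
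b_1\lambda+b_2(\lambda+\ln|\Sigma|)=O(\gamma^2T/\lambda^2),\qquad\beta=O(\gamma T/\lambda).
\end{equation}
Theorem~\ref{thm:upper} is trivial unless $\gamma$ is below a small absolute constant. So we assume that $\gamma\le1/6$ and that the first quantity in~\eqref{eq:sizes} is at most $T$.

Each scout $v$ runs exponential weights on $\Nout(v)\cap U$, tuned as in Lemma~\ref{lem:hedge} with $K=m/\gamma$. At the start of round $t$, it draws a \emph{nominee} $j^v_t$ from its distribution.

A master runs exponential weights with $K=b_1+2(n-|U|)$, and we denote its distribution by $p_t$. In round $t$, each of its experts $e$ has an arm $j_t(e)$ and a \emph{quoted loss} $c_t(e)$. There are two kinds of experts.
\begin{itemize}
\item Each arm $e\in V\setminus U$ is an expert, with $j_t(e)=e$ and $c_t(e)=\ell_t(e)$.
\item Each pair $e=(v,B)$ is an expert, where $v\in D$, $|B|\le h$, and $B\subseteq V$ contains no entire witness list. The set $B$ is a guess at the lying witnesses. The expert's arm is $j_t(e)=j^v_t$. Its witness $w_t(e)$ is the first member of $W(j^v_t)\setminus B$, and $c_t(e)=r_t(w_t(e),j^v_t)$.
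\end{itemize}
Let $\mathcal E_t(w)$ be the set of pairs whose witness in round $t$ is $w$. For each $w\in V$, the algorithm keeps counters $C(w)$ and $Z(w,\sigma)$, $\sigma\in\Sigma$, all starting at zero.

After the nominees are drawn, the algorithm makes one of four moves. Estimates that are not mentioned are zero.
\begin{description}
\item[Scout, with probability $\gamma$] Pull a uniform $v\in D$. Give this scout the estimates $|D|\,r_t(v,j)/\gamma$.
\item[Quote, with probability $\gamma$] Choose a uniform $v\in D$ and pull a uniform $w\in W(j^v_t)$. For each pair $e=(v,B)$ with $w_t(e)=w$, set $\hat c_t(e)=|D|\,|W(j^v_t)|\,c_t(e)/\gamma$.
\item[Audit, with probability $\gamma$] Draw $e\sim p_t$. If $e$ is not a pair, pull any arm. Otherwise let $j=j_t(e)$ and pull a uniform $u\in J(j)$. Add $b_2\,r_t(u,j)$ to $Z(w_t(e),\sigma)$ for every $\sigma$ with $\sigma(j)=u$.
\item[Play, with probability $1-3\gamma$] Draw $e\sim p_t$ and pull $j_t(e)$. If $e\in V\setminus U$, set $\hat c_t(e)=\ell_t(e)/((1-3\gamma)p_t(e))$.
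\end{description}
At the end of the round, for each $w$, add $\sum_{e\in\mathcal E_t(w)}p_t(e)\hat c_t(e)$ to $C(w)$ and compute the \emph{verdict}
\[
M(w)=\min_{|B|\le k}\ \max_{\sigma\in\Sigma\text{ avoiding }B}Z(w,\sigma).
\]
If $M(w)-C(w)>2\beta$, then \emph{dismiss} $w$ by deleting every pair $(v,B)$ with $w\notin B$. A dismissal that would leave no expert is skipped.

Liars cannot hide the best arm, because some expert uses only honest sources and follows a scout who sees that arm. They can attract the master by understating losses. The audit limits this, since $C(w)$ estimates what $w$ has quoted and $M(w)$ estimates what the same arms really lost.

\section{The Analysis}\label{sec:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:panels}]
(1) Let $x$ be optimal for $\mathscr P_f$, and form $D$ from $m$ independent draws from $x/\delta^*_f$. Each draw lies in $\Nin(j)\setminus F$ with probability at least $1/\delta^*_f$. So (1) fails with probability at most $ne^{-\lambda}$.

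(2) Mark each arm independently with probability $\min\{1,3\lambda/f\}$. More than $h$ liars are marked with probability at most $e^{-\lambda}$. Each $j\in U$ has more than $f$ honest in-neighbors, so the probability that none is marked is at most $e^{-\lambda}$. Let $W(j)$ consist of $h+1$ marked in-neighbors of $j$, or of all of them if there are fewer. Then (2) fails with probability at most $(n+1)e^{-\lambda}$.

(3) Let $\theta=(d-2f)/(3d)$ and $a=9\lambda/\theta^2$. If $a>d/2$, take $k=f$ and let $J(j)$ be any $2f+1$ in-neighbors of $j$.

Otherwise take $k=\lfloor(1-\theta)a\rfloor$, and mark the arms afresh, each with probability $2a/d$. The expected number of marked liars is at most $2af/d=(1-3\theta)a$. Apply the Chernoff bound with the larger value $(1-2\theta)a\ge a/3$, and note that $(1+\theta)(1-2\theta)\le1-\theta$. It shows that at most $k$ liars are marked, except with probability $e^{-\theta^2a/9}=e^{-\lambda}$. Each $j\in U$ has at least $2a$ marked in-neighbors in expectation. So it has more than $2(1-\theta)a\ge2k$ of them, except with probability $e^{-\lambda}$. Let $J(j)$ be any $2k+1$ of these.

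In both cases $k\le\min\{d/2,a\}\le81\lambda\mu$. The total failure probability is at most $(3n+2)e^{-\lambda}\le1/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selectors}]
We construct a random selector that avoids each fixed set $B$, $|B|\le b$, with probability $n^{-O(\log n)}$. The construction has $L=\lfloor12\ln n\rfloor+1$ steps and stops early if $\sigma$ is fully defined.

In one step, let $U'$ be the set of $j$ for which $\sigma(j)$ is undefined. Let $H$ be the set of arms that lie in $J(j)$ for more than a quarter of the $j\in U'$, and put $b'=\max\{b-|H|,0\}$. With probability $1/2$, let $X$ consist of one uniformly random arm. Otherwise, put each arm outside $H$ into $X$ independently with probability $1/(b'+1)$. For each $j\in U'$ such that $J(j)$ meets $X$, choose $\sigma(j)\in J(j)\cap X$. After the last step, complete $\sigma$ arbitrarily.

Call a step \emph{good} if $X\cap B=\varnothing$ and at least $|U'|/12$ new values are defined. We bound its probability given the previous steps.

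If $H\not\subseteq B$, then with probability at least $1/(2n)$ the set $X$ is a single arm of $H\setminus B$, and the step is good.

Suppose $H\subseteq B$. Then $|B\setminus H|\le b'$, and the average of $|J(j)\cap(B\setminus H)|$ over $j\in U'$ is at most $b'/4$. For at least half of the $j\in U'$ this quantity is at most $b'/2$, and for these $j$,
\[
|J(j)\setminus B|\ge b+1-|H|-b'/2\ge(b'+1)/2.
\]
Consider the second way of choosing $X$. It misses $B$ with probability at least $(1-\frac1{b'+1})^{b'}\ge1/e$. The set $X\setminus B$ is independent of this event, and it meets each of the above juries with probability at least $1-e^{-1/2}>1/3$. So the fraction of $j\in U'$ whose jury it meets has mean at least $1/6$. That fraction is therefore at least $1/12$ with probability at least $1/12$. The step is good with probability at least $1/(24e)\ge1/66$.

In either case the probability is at least $1/(33n)$. If all steps are good, then no value is left undefined, because $n(11/12)^L<1$. So $\sigma$ avoids $B$ with probability at least $q=(33n)^{-L}$.

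Take $\lceil n/q\rceil$ independent copies of $\sigma$. A given $B$ is avoided by none of them with probability at most $e^{-n}$. There are at most $2^n$ sets $B$, so some outcome is the required family.
\end{proof}

From now on, fix an instance and an outcome of Lemma~\ref{lem:panels} that satisfies (1)--(3). We include the nominees of round $t$ in the conditioning of $\E_t$. The \emph{understatement} of $w$ up to round $t$ is
\[
\Phi_t(w)=\sum_{s\le t}\ \sum_{e\in\mathcal E_s(w)}p_s(e)\big(\ell_s(j_s(e))-c_s(e)\big).
\]
Let $B^*=F\cap\bigcup_jW(j)$ be the set of lying witnesses. Then $|B^*|\le h$, and $\Phi_t(w)=0$ for $w\notin B^*$.

\begin{lemma}\label{lem:audit}
With probability at least $1-1/T$, only members of $B^*$ are dismissed, and $\sum_w\Phi_T(w)\le h(4\beta+1)$.
\end{lemma}
\begin{proof}
Let $L_t(w)=\sum_{s\le t}\sum_{e\in\mathcal E_s(w)}p_s(e)\ell_s(j_s(e))$. Let $F'=F\cap\bigcup_jJ(j)$, so that $|F'|\le k$.

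The increments of $C(w)$ lie in $[0,b_1]$. Their conditional means are at most $1$, and up to round $t$ they add up to $L_t(w)-\Phi_t(w)$. The increments of $Z(w,\sigma)$ lie in $[0,b_2]$, and the conditional mean in round $s$ is
\[
\sum_{e\in\mathcal E_s(w)}p_s(e)\,r_s\big(\sigma(j_s(e)),j_s(e)\big)\le1.
\]
If $\sigma$ avoids $F'$, these means add up to $L_t(w)$.

Apply~\eqref{eq:freedman} with $z=\lambda$ to each $C(w)$, and with $z=\lambda+\ln|\Sigma|$ to each $Z(w,\sigma)$. Except with probability $4ne^{-\lambda}\le1/T$, the following holds after every round $t$, for every $w$ and every $\sigma\in\Sigma$ that avoids $F'$:
\[
|C(w)-L_t(w)+\Phi_t(w)|\le\beta,\qquad|Z(w,\sigma)-L_t(w)|\le\beta.
\]
Taking $B=F'$ in the verdict gives $M(w)\le L_t(w)+\beta$. For every $B$ with $|B|\le k$, some $\sigma\in\Sigma$ avoids $B\cup F'$. This gives $M(w)\ge L_t(w)-\beta$. Therefore
\[
|M(w)-C(w)-\Phi_t(w)|\le2\beta.
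\]

It follows that no $w\notin B^*$ meets the condition for dismissal. The pairs $(v,B^*)$, which are experts by (2), are thus never deleted, and no dismissal is skipped. For $w\in B^*$, we have $\Phi_t(w)\le4\beta$ as long as $w$ has not been dismissed. The round of dismissal adds at most $1$. After that round, no remaining pair uses $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a^*$ be a best arm. If $a^*\notin U$, let $e^*=a^*$. Otherwise choose an honest scout $v\in\Nin(a^*)$ and let $e^*=(v,B^*)$. The witnesses of this pair are honest, so $c_t(e^*)=\ell_t(j^v_t)$. The estimates given to $v$ are unbiased for the true losses and have second moments at most $m/\gamma$. By Lemma~\ref{lem:hedge}, in both cases,
\[
\E\sum_t\big(c_t(e^*)-\ell_t(a^*)\big)\le\sqrt{2mT\ln n/\gamma}=O(\gamma T).
\]

The master's estimates are unbiased for $c_t$. In $\E_t\sum_ep_t(e)\hat c_t(e)^2$, the pairs contribute at most $b_1$ in total, and each arm of $V\setminus U$ contributes at most $2$. There are at most $n(n+1)^h+n=e^{O(\lambda^2)}$ experts. By Lemma~\ref{lem:audit}, $e^*$ is deleted with probability at most $1/T$. So Lemma~\ref{lem:hedge} and~\eqref{eq:sizes} give
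\[
\E\sum_t\big(\langle p_t,c_t\rangle-c_t(e^*)\big)=O\big(\gamma T+\lambda\sqrt{(n-|U|)T}\big).
\]

Finally, the player's true loss satisfies
\begin{align*}
\E\sum_t\ell_t(A_t)&\le3\gamma T+\E\sum_t\sum_ep_t(e)\ell_t(j_t(e))\\
&=3\gamma T+\E\sum_t\langle p_t,c_t\rangle+\E\sum_w\Phi_T(w).
\end{align*}
We always have $\sum_w\Phi_T(w)\le T$. By Lemma~\ref{lem:audit} and~\eqref{eq:sizes}, the last expectation is at most $h(4\beta+1)+1=O(\gamma T)$. Adding the three displays proves the bound. The failure event of Lemma~\ref{lem:panels} adds at most $1$ to the regret.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

For $S\subseteq V$, the \emph{null instance} on $S$ has no liars. The arms in $S$ have independent $\Ber(1/2)$ losses, and all other arms have loss $1$. As in~\cite{ACDK15,CHLZ21}, we compare it with instances in which one arm of $S$ is changed. The new point is that the liars may depend on that arm. The player must therefore guard against a different set of liars for every arm, although each instance has only $f$.

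\begin{lemma}[Meta lower bound]\label{lem:meta}
Fix an algorithm, a set $S$ with $|S|\ge2$, and $\eps\in(0,1]$. Let $\tau_v$ be the expected number of pulls of $v$ in the null instance on $S$. Suppose that either
\begin{enumerate}
\item $\tau(V\setminus S)>\eps T$, or
\item $\tau(\Nin(j)\setminus B)\le\eps^{-2}$ for some $j\in S$ and some $B\subseteq V\setminus\{j\}$ with $|B|\le f$.
\end{enumerate}
Then the algorithm has regret at least $\eps T/64$ on some instance.
\end{lemma}

For a first application, take $j\in U$, any $i\ne j$, $S=\{i,j\}$, $B=\{i\}$ and $\eps=T^{-1/3}$. Since $\Nin(j)\setminus B\subseteq V\setminus S$ and $\eps T=\eps^{-2}$, one of the two conditions holds. Thus
\begin{equation}\label{eq:basic}
R_f(G,T)\ge T^{2/3}/64\qquad\text{whenever }U\ne\varnothing.
\end{equation}
The next two subsections prove Theorem~\ref{thm:lower}, one term at a time.

\subsection{Lower Bound via the Dual Program}

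We round $\mathscr D_f$ by sampling, in the spirit of~\cite[Lemma~8]{ACDK15}. The outcome is a $\kappa$-packing independent set in the sense of~\cite{CHLZ21}, in a graph obtained by deleting up to $f$ in-edges at each arm.

\begin{lemma}\label{lem:round}
Suppose that $d>2f$ and $\delta^*_f\ge32$, and let $\kappa=\lceil\log_2n\rceil$. There is a set $S\subseteq U$ with $|S|\ge\max\{2,\delta^*_f/32\}$, and there are sets $B_j\subseteq V\setminus\{j\}$ of size at most $f$ for $j\in S$, with the following property. The sets $O_j=\Nin(j)\setminus B_j$ are disjoint from $S$, and every arm lies in at most $\kappa$ of them.
\end{lemma}
\begin{proof}
Write $\delta=\delta^*_f$, and let $y$ be optimal for $\mathscr D_f$. Summing the constraints over $v\in\Nin(j)$ gives $(|\Nin(j)|-f)\sum_By_{j,B}\le|\Nin(j)|$. Hence $\sum_By_{j,B}\le2$ for each $j$.

Draw $s=\lfloor\delta/8\rfloor\ge4$ pairs $(j,B)$ independently from $y/\delta$. Say that two draws $(j,B)$ and $(j',B')$ \emph{conflict} if $j=j'$, or $j'\in\Nin(j)\setminus B$, or $j\in\Nin(j')\setminus B'$. These events have probability at most $2/\delta$, $1/\delta$ and $1/\delta$. The expected number of conflicts is at most $2s^2/\delta\le s/4$. So with probability at least $1/2$ there are at most $s/2$ conflicts.

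A fixed arm lies in $\Nin(j)\setminus B$ for $\kappa$ or more draws with probability at most $(s/\delta)^\kappa\le n^{-3}$. The probability that this happens for some arm is at most $1/4$. Choose an outcome with both properties, and remove one draw from each conflict. The remaining draws, at least $s/2$ in number, define $S$ and the sets $B_j$.
\end{proof}

Take this $S$ and $\eps=\min\{1,(|S|/(\kappa T))^{1/3}\}$. If condition (1) of Lemma~\ref{lem:meta} fails, then $\sum_{j\in S}\tau(O_j)\le\kappa\eps T$. So some $j$ has $\tau(O_j)\le\kappa\eps T/|S|\le\eps^{-2}$, which is condition (2). Therefore
\[
R_f(G,T)=\Omega\big(\min\{T,(\delta^*_f/\log n)^{1/3}T^{2/3}\}\big).
\]
For $\delta^*_f<32$, the same bound follows from~\eqref{eq:basic}.

\begin{remark}
Let $G'$ range over the graphs obtained by deleting at most $f$ in-edges at every arm of $U$. Each satisfies $\delta^*(G')\le\delta^*_f$, and Lemma~\ref{lem:round} gives one with $\delta^*(G')\ge|S|/\kappa$. Apart from $\mu$ and logarithms, $f$ liars in the whole graph thus do as much harm as $f$ missing observers at every arm.
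\end{remark}

\subsection{Lower Bound via a Close Vote}

Fix $j\in U$ of in-degree $d$.

Suppose first that $d\le2f$. Split $\Nin(j)$ into sets $F_0$ and $F_1$ of size at most $f$. Let the arms in $F_0$ always report $0$ for $j$, and those in $F_1$ always report $1$. Give every arm other than $j$ the loss $1/2$, truthfully reported. This feedback is consistent both with $\ell_t(j)\equiv0$ and with $\ell_t(j)\equiv1$. The regrets in the two instances add up to $T/2$, so $R_f(G,T)\ge T/4$.

Now let $d>2f$. By~\eqref{eq:basic}, we may assume $\mu\ge256$. Put
\[
\rho=\frac4{\sqrt\mu}\le\frac14,\qquad\eps=\frac1{20}\min\{1,(\mu/T)^{1/3}\}.
\]
Choose an arm $i\ne j$ and give it the loss $1/2$. All arms other than $i$ and $j$ have loss $1$, and we call them \emph{costly}. For $\theta\in\{-1,1\}$, define world $\theta$ as follows.
\begin{itemize}
\item The losses of $j$ are independent $\Ber(1/2+\theta\eps)$ variables.
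\item The arm $i$ is a liar. If it observes $j$, it always reports $1/2$ for $j$.
\item Each other in-neighbor of $j$ is a liar independently with probability $1/2-\rho$. If it is a liar, it reports independent $\Ber(1/2-\theta\eps)$ variables for $j$.
\end{itemize}
All reports about arms other than $j$ are true.

These worlds rarely have too many liars. Since $d/\sqrt\mu\ge\max\{d-2f,\sqrt d\}$, the number of liars other than $i$ has mean at most $d/2-\rho d\le f-1-2\sqrt d$. Its variance is at most $d/4$. By Chebyshev's inequality, $\Prob[|F|>f]\le1/16$.

The two worlds are also hard to tell apart. Give each $v\in\Nin(j)\setminus\{i\}$ the sign $s_v=\theta$ if it is honest and $s_v=-\theta$ otherwise. In world $\theta$ the signs are independent with mean $2\rho\theta$. Given the signs, each pull of $v$ returns a fresh $\Ber(1/2+\eps s_v)$ bit. By Bayes' rule, the conditional mean of $s_v$ given the history is
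\[
\tanh\big(z_v+\theta\operatorname{artanh}(2\rho)\big),
\]
where $z_v$ is half the log-likelihood ratio of the earlier reports of $v$ and does not depend on $\theta$. These means differ between the worlds by at most $2\operatorname{artanh}(2\rho)\le6\rho$. So the two conditional probabilities of the next bit differ by at most $6\rho\eps$, and both lie in $[1/4,3/4]$. The divergence of one such pull is at most
\[
\tfrac{16}3(6\rho\eps)^2=3072\,\eps^2/\mu.
\]
All other pulls have divergence zero.

Stop the game if the player is about to exceed $\eps T$ costly pulls. By the chain rule, the stopped histories have divergence at most $3072\,\eps^3T/\mu\le1/2$. Their total variation distance is therefore at most $1/2$.

Say that the player \emph{succeeds} in world $\theta$ if it makes at most $\eps T$ costly pulls and pulls the better of $i$ and $j$ more than $T/2$ times. The two success events are disjoint and are determined by the stopped history. So their probabilities in the respective worlds add up to at most $3/2$. In one of the worlds, the event that the player fails and $|F|\le f$ thus has probability at least $1/4-1/16$.

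Measure each pull by the gap between the mean loss of the pulled arm and the best mean loss. These gaps are nonnegative, and on failure they add up to at least $\eps T/2$. Conditioning on $|F|\le f$ gives a valid random instance with the same law of losses. Its regret is at least $3\eps T/32$. This gives the term $\mu$ and completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Some Instances}\label{sec:instances}

We take $T\ge n^3$. In the first two examples, the observers are separate arms with self-loops.

\subsubsection{Two hubs}
Let each of $N$ loopless arms be observed by the same two hubs and by one private observer, and let $f=1$. Then $\mu=3$ and $\delta^*_1\le2$, whereas $\delta^*_2\ge N$. Without the private observers, the regret would be linear. With them it is $\tilde\Theta(T^{2/3})$, with no polynomial dependence on $N$.

\subsubsection{A liar is worse than a silent arm}
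Take $N$ groups of $N$ loopless arms. Give each group one hub and each loopless arm two private observers, so that $n=\Theta(N^2)$. Here $\delta^*=N$. If one unknown arm gave no side observations, the player could find it in $n$ rounds, and the remaining graph would have $\delta^*\le2N$. The regret would be $\tilde O(n^{1/6}T^{2/3})$. However, $\delta^*_1\ge N^2$, so one liar makes the regret $\tilde\Theta(n^{1/3}T^{2/3})$. A single liar cancels the benefit of all $N$ hubs.

\subsubsection{Graphs with well-spread dominating sets}
Assume $d>2f$. In a loopless $d$-regular undirected graph, the weights $1/(d-f)$ show that $n/d\le\delta^*_f\le2n/d$. The regret is therefore $\tilde\Theta((n/d+\mu)^{1/3}T^{2/3})$. This covers the loopless clique. In a complete bipartite graph, put weight $1/(a-f)$ on each vertex of a side of size $a$. This gives $\delta^*_f\le4$ and regret $\tilde\Theta(\mu^{1/3}T^{2/3})$. Since $\mu\le9$ for $f\le d/3$, these graphs tolerate $d/3$ liars at a logarithmic cost.

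\section{Proof of the Meta Lower Bound (Lemma~\ref{lem:meta})}\label{sec:meta}

Under condition (1), the regret in the null instance is at least $\eps T/2$. So assume condition (2).

Let $P_j$ be the number of pulls of $j$. One of the events $P_j\le T/2$ and $P_j>T/2$ has probability at least $1/2$ in the null instance. Call it $\mathcal A$. Change the mean loss of $j$ to $1/2-\eps/8$ in the first case, and to $1/2+\eps/8$ in the second. Let the arms in $B$ be the liars. Those that observe $j$ report independent $\Ber(1/2)$ variables for $j$, and all other reports are true.

Only one arm is pulled per round, so the feedback from an arm outside $\Nin(j)\setminus B$ has the same law in both instances. A pull in $\Nin(j)\setminus B$ has divergence $-\frac12\ln(1-\eps^2/16)\le\eps^2/16$. By the chain rule and condition (2), the divergence from the null history to the new one is at most $1/16$. By Pinsker's inequality, $\mathcal A$ has probability at least $1/4$ in the new instance.

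On $\mathcal A$, at least $T/2$ pulls have mean loss at least $\eps/8$ above the best. In the second case this uses $|S|\ge2$. The regret is at least $\frac14\cdot\frac T2\cdot\frac\eps8=\eps T/64$. \qed

\section{Graphs with All Self-loops}\label{sec:loops}

Here $U=\varnothing$, and we prove Theorem~\ref{thm:loops}. The identity of the liars has entropy up to about $f\log n$, against $\log n$ for the best arm. We compensate by relying on side observations of an arm only when they are $f$ times as frequent as pulls of that arm. For a distribution $p$ on $V$, define
\[
o_j=\min_{|B|\le2f}p(\Nin(j)\setminus B).
\]

\begin{lemma}\label{lem:graph}
There is $Q=O(\alpha_f\lambda^2)$ such that every distribution $p$ satisfies
\[
\sum_{j:\,p_j\ge1/(nT)}\min\{1,fp_j/o_j\}\le Q.
\]
\end{lemma}
\begin{proof}
Split these arms into $O(\lambda)$ classes of the form $\{j:a<p_j\le2a\}$. Fix a class, and let $d_j$ be the number of in-neighbors of $j$ in the class, other than $j$. If $d_j>4f$, then $o_j\ge ad_j/2$, and so $fp_j/o_j\le4f/d_j$.

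Let $S_i$ be the set of arms in the class with $d_j\le2^if$. Keep each member of $S_i$ independently with probability $2^{-i-1}$. Then discard those with more than $f$ kept in-neighbors other than themselves. By Markov's inequality, a kept arm survives with probability at least $1/2$. Hence $\alpha_f\ge2^{-i-2}|S_i|$.

It follows that $S_2$ contributes at most $16\alpha_f$ to the sum, and each $S_i\setminus S_{i-1}$ with $i\ge3$ contributes at most $32\alpha_f$. Only $O(\log n)$ of these sets are nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loops}]
\emph{Lower bound.} Let $S$ attain $\alpha_f$, and note that $\alpha_f\ge f+1\ge2$. Put $\eps=\sqrt{\alpha_f/(2T)}$, which is at most $1/\alpha_f$. Some $j\in S$ has $\tau_j\le T/\alpha_f$. Take $B=\Nin(j)\cap(S\setminus\{j\})$. If condition (1) of Lemma~\ref{lem:meta} fails, then $\tau(\Nin(j)\setminus B)\le T/\alpha_f+\eps T\le\eps^{-2}$, which is condition (2). So $R_f(G,T)\ge\eps T/64$.

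\smallskip
\emph{Reduction to a prior.} The player can draw a uniform threshold $u_t\in[0,1]$ in each round and replace each observed value $a$ by $\mathbf 1[a>u_t]$. It then faces a random $\{0,1\}$-valued instance with the same liars and the same expected losses. So it suffices to treat such instances. They form a finite game, and by the minimax theorem it suffices to bound the regret when the instance is drawn from an arbitrary known prior.

Let $A^*$ be the best arm, with ties broken in a fixed way, and let $\xi=(A^*,F)$. The player uses Thompson sampling: it pulls $j$ with the posterior probability $p_j$ that $A^*=j$.

Fix a round and drop its index. All probabilities, expectations and mutual informations are now conditional on the history. Let $Y_v$ be the vector of reports of $v$, which includes $\ell(v)$. Set
\[
\iota_v=I(\xi;Y_v),\qquad I_1=\sum_vp_vI(A^*;Y_v),\qquad I_2=\sum_vp_v\iota_v.
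\]
The expected regret of the round is $\sum_jp_jg_j$, where $g_j=\E\ell(j)-\E[\ell(j)\mid A^*=j]$. The arms with $p_j<1/(nT)$ contribute at most $1/T$. Split the others into $V_1=\{j:o_j\le fp_j\}$ and $V_2=\{j:o_j>fp_j\}$. Lemma~\ref{lem:graph} gives $|V_1|\le Q$ and $\sum_{j\in V_2}p_j/o_j\le Q/f$.

\smallskip
\emph{The arms in $V_1$.} By~\eqref{eq:pinsker}, $p_jg_j^2\le I(A^*;Y_j)$. The Cauchy--Schwarz inequality gives
\[
\sum_{j\in V_1}p_jg_j\le\sqrt{QI_1}.
\]

\emph{The arms in $V_2$.} Consider a value $z=(j,F)$ of $\xi$ with $j\in V_2$. Let $\omega_z$ be the distribution on $\Nin(j)\setminus F$ proportional to $\min\{p_v,o_j/f\}$. The normalizing sum is at least $o_j$. This is clear if at least $f$ of its terms are truncated. Otherwise it follows from the definition of $o_j$, with $B$ consisting of $F$ and the truncated arms. Thus
\[
\omega_z(v)\le\min\{p_v/o_j,\,1/f\}.
\]

Let $\nu(z,v)=\Prob[\xi=z]\,\omega_z(v)$. Let $H_v$ be the event that $v$ is honest, and put $\pi_v=\Prob[H_v]$. The sums below run over the pairs with $\nu(z,v)>0$, and $j$ is the first component of $z$. We have
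\begin{equation}\label{eq:nu}
\sum\frac{\Prob[\xi=z]\,\omega_z(v)^2}{p_v}\le\sum_{j\in V_2}\frac{p_j}{o_j}\le\frac Qf,\qquad\sum\frac{\nu(z,v)}{\pi_v}\le4.
\end{equation}
For the second bound, the arms with $\pi_v\ge1/2$ contribute at most $2$ in total. There are at most $2f$ other arms, since $\sum_v(1-\pi_v)\le f$. Each of them contributes at most $1/f$, since $\sum_z\nu(z,v)\le\pi_v/f$.

On $H_v$ we have $r(v,j)=\ell(j)$, and $\{\xi=z\}\subseteq H_v$ whenever $\nu(z,v)>0$. Therefore
\[
\sum_{j\in V_2}p_jg_j=\sum\nu(z,v)\big(\E\ell(j)-\E[\ell(j)\mid\xi=z]\big)=\sum\nu(z,v)(\Delta_1+\Delta_2+\Delta_3),
\]
where
\begin{align*}
\Delta_1&=\E\ell(j)-\E[\ell(j)\mid H_v],\\
\Delta_2&=\E[r(v,j)\mid H_v]-\E r(v,j),\\
\Delta_3&=\E r(v,j)-\E[r(v,j)\mid\xi=z].
\end{align*}
The event $H_v$ is determined by $\xi$. So~\eqref{eq:pinsker} and data processing give $\Delta_1^2\le\iota_j/\pi_v$ and $\Delta_2^2\le\iota_v/\pi_v$. For fixed $v$, the values $z$ in the sum have total probability at most $\pi_v$, whence $\sum_z\Prob[\xi=z]\Delta_2^2\le\iota_v$. A direct application of~\eqref{eq:pinsker} gives $\sum_z\Prob[\xi=z]\Delta_3^2\le\iota_v$. By Cauchy--Schwarz and~\eqref{eq:nu},
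\[
\sum\nu\Delta_1\le\Big(\sum\frac\nu{\pi_v}\Big)^{1/2}\Big(\sum\nu\,\iota_j\Big)^{1/2}\le2\sqrt{I_2},
\]
and, for $i=2,3$,
\[
\sum\nu\Delta_i\le\Big(\frac Qf\Big)^{1/2}\Big(\sum p_v\Prob[\xi=z]\Delta_i^2\Big)^{1/2}\le\sqrt{QI_2/f}.
\]

\emph{Summing over rounds.} Given the history, the pulled arm is independent of the instance. By the chain rule, the expected sum of $I_1$ over all rounds is at most $\ln n$. Likewise, the expected sum of $I_2$ is at most $(f+1)\ln(n+1)\le4f\ln n$. One more application of Cauchy--Schwarz bounds the total regret by
\[
1+\sqrt{QT\ln n}+\big(2+2\sqrt{Q/f}\big)\sqrt{4fT\ln n}.
\]
Since $f\le\alpha_f$, this is $O(\lambda^{3/2}\sqrt{\alpha_fT})$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

With lying arms, feedback graphs still fall into three classes, but both the classes and their parameters change. In the middle class, the regret is governed by a fractional domination program that tolerates $f$ removals, together with the cost of a single majority vote. Several questions remain.
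\begin{itemize}
\item Can these rates be attained in polynomial time? In Section~\ref{sec:alg}, the obstacles are the number of experts and selectors and the computation of the verdict.
\item Can the family in Lemma~\ref{lem:selectors} be taken of polynomial size? More generally, which logarithmic factors in Theorem~\ref{thm:upper} are needed?
\item Lemma~\ref{lem:panels} relies on the liars being chosen before the game. What is the regret if the adversary may choose them after watching the player's pulls?
\end{itemize}

\end{document}
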